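# Preserving Most Equilibria of a Stochastic Game under Least-Squares Q-Approximation Can Require Nearly One Feature per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear function approximation is the usual way to scale decentralized Q-learning to stochastic games with many states. Gao, Ma, Başar and Birge defined *linear approximated equilibria*, in which each agent is greedy for the least-squares fit of its Q-function. They asked how to choose a few features so that these equilibria overlap as much as possible with the Markov perfect equilibria. We settle a worst-case form of this question, for two actions per agent and an unconstrained fit.

Call an equilibrium *retained* if each agent's policy in it is the unique greedy policy for the fit. Consider weakly acyclic games with $N\ge3$ agents, $n$ states, and action gaps in $[\zeta,1]$, where $\zeta\le2^{-8}$. With $n-k$ features per agent, $1\le k<n$, the fraction of deterministic equilibria that can be retained in the worst case lies between $\exp(-5Nke^{-t/2})$ and $\exp(-c_0Nke^{-c_1t})$. Here $t=\zeta^2n/k$, and $c_0,c_1>0$ are absolute constants. Hence, for fixed $N$ and large $\zeta^2n$, only $\Theta(\zeta^2n/\log(\zeta^2n))$ features can be dropped if half of the equilibria must be retained. The impossibility holds for features tailored to the game, while the guarantee is achieved by random features. When ties are allowed, a four-agent game gives a bound of the same form on the overlap of the two equilibrium sets. The main tool is a bound on the probability that a rank-deficient affine map preserves all the signs of a random vector.

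## 1. Introduction.

Stochastic games (Shapley [13]) describe agents who act repeatedly in a shared, changing environment. In fully decentralized learning, an agent sees only the state, its own actions and its own rewards. Arslan and Yüksel [2] showed that a phased form of Q-learning still finds a Markov perfect equilibrium when the game is weakly acyclic. Their algorithm stores one number for each state-action pair.

Gao et al. [7] gave a finite-sample analysis of this algorithm and proposed a version in which each agent stores only $d$ coefficients. Its target is a *linear approximated equilibrium*, a joint policy in which every agent is greedy for the least-squares fit of its optimal Q-function. Their guarantee for true equilibria needs an additional realizability assumption. They close by asking how to select a fixed, small number of features so that the two sets of equilibria have the largest overlap [7, Section 5].

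One feature is always enough to preserve a single strict equilibrium that is known in advance. A decentralized agent, however, does not decide which equilibrium the others settle on, so its features should work for most equilibria. This demand looks mild. The fit may be inaccurate as long as it ranks the actions correctly, and it may fail on a constant fraction of the equilibria. We show that it can nevertheless require almost a full table.

### 1.1. Contributions.

We consider games with $n$ states, two actions per agent and action gaps in $[\zeta,1]$, and we take the least-squares fit to be unconstrained. In this setting $n$ features reproduce all best replies exactly. We give each agent $d=n-k$ features. The negative results assume $\zeta\le2^{-8}$.

- **A worst-case rate for feature selection.** For $N\ge3$ agents, the worst-case fraction of equilibria retained with unique best replies is $\exp(-\Theta(Nk)\,e^{-\Theta(\zeta^2n/k)})$ (Theorem 1). This determines the order of the number of features that can be dropped (Corollary 1). For $N=3$ the hard game is a Markov team with uniform transitions, in which one best reply always reaches an equilibrium.

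- **The overlap when ties are allowed.** We give a four-agent weakly acyclic game with the following property (Theorem 2). If one designated agent has at most $0.99n$ features, then either all but an exponentially small fraction of the true equilibria are lost, or all but an exponentially small fraction of the linear approximated equilibria are false. This holds for any features of the other agents.

- **A sign-recovery inequality.** Both negative results follow from Proposition 1. It bounds the probability that a matrix of corank $k$ preserves every sign of a uniform vector in $\{\pm\zeta,\pm1\}^n$. The matrix need not be symmetric, bounded or well conditioned.

### 1.2. Related Work.

We know of no earlier bound on the overlap asked about in [7]. The closest work falls into two groups.

#### 1.2.1. Function Approximation in Games.

Cui et al. [6] and Wang et al. [16] learn coarse correlated equilibria with a separate linear class for each agent, under Bellman completeness assumptions. Wang et al. [16, Appendix D] show that completeness against all policies makes a game essentially tabular. That argument concerns exact representation of Q-values. Our negative results assume no accuracy of the fit, and they require only the correct ranking of actions at a fraction of the equilibria. For a single agent, Bellemare et al. [3] study features that minimize the worst projection error of value functions.

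#### 1.2.2. Linear Recovery of Signs.

By Cover's theorem [5], at most $2\sum_{j<d}\binom{n-1}{j}$ two-action policies are strictly greedy for some combination of $d$ features, with equality in general position. Thus $n/2+O(\sqrt n)$ features can *represent* 99% of all policies, and counting representable policies cannot give a larger lower bound. We show that *selecting* the right policy by least squares can require $n-o(n)$ features.

Garg et al. [8] bound the dimension needed to recover every sparse vector with a linear encoder and a linear or thresholded decoder. They use Alon's rank bound for near-identity matrices [1]. Our vectors are dense, and we must bound success probabilities that are exponentially small. A matrix that succeeds so rarely need not be close to the identity, so we use a different argument.

### 1.3. Organization.

Section 2 gives the model and three known tools. Section 3 states and proves the main theorem. Section 4 treats ties, and Section 5 concludes. The proof of Theorem 2 is in Appendix A.

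## 2. Preliminaries.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $P_F$ is the orthogonal projection onto $F$, and logarithms are natural.

### 2.1. Stochastic games.

There are $N$ agents and a state set $\mathcal S=[n]$. Agent $i$ has actions $\{-1,+1\}$, a reward function $r^i$ and a discount factor $\gamma^i\in(0,1)$. Policies are deterministic and stationary, so $\pi^i\in\{\pm1\}^n$. Given the policies $\pi^{-i}$ of the others, the optimal Q-function of agent $i$ solves
$$Q^i_{\pi^{-i}}(s,a)=r^i(s,a,\pi^{-i}(s))+\gamma^i\sum_{s'}P[s'\mid s,a,\pi^{-i}(s)]\max_{a'}Q^i_{\pi^{-i}}(s',a').$$

Let $(DQ)(s):=Q(s,+1)-Q(s,-1)$, and call $X^i_{\pi^{-i}}:=DQ^i_{\pi^{-i}}$ the *gap vector*. A policy $\pi^i$ is a best reply if and only if $\pi^i(s)X^i_{\pi^{-i}}(s)\ge0$ for all $s$.

We write $\Pi_{\rm eq}$ for the set of deterministic Markov perfect equilibria, the joint policies in which every agent plays a best reply. A game is *weakly acyclic* if $\Pi_{\rm eq}$ can be reached from every joint policy by steps in which one agent who is not best replying switches to a best reply.

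**Definition 1.** A game is *$\zeta$-separated* if $\zeta\le|X^i_{\pi^{-i}}(s)|\le1$ for all $i$, $s$ and $\pi^{-i}$.

Every game with no zero gap is $\zeta$-separated after its rewards are rescaled. The value of $\zeta$ is then the minimum separation $\bar\zeta$ of [7] divided by the largest gap.

### 2.2. Linear approximated equilibria.

The features of agent $i$ span a $d$-dimensional subspace $\mathcal W^i\subseteq\mathbb R^{\mathcal S\times\{\pm1\}}$. In [7] the least-squares coefficients lie in a compact set. We assume that this set contains the finitely many unconstrained minimizers, so the fit is $P_{\mathcal W^i}Q^i_{\pi^{-i}}$. Put
$$\widetilde X^i_{\pi^{-i}}:=DP_{\mathcal W^i}Q^i_{\pi^{-i}},\qquad \widetilde\Pi^i_{\pi^{-i}}:=\big\{\pi^i:\ \pi^i(s)\widetilde X^i_{\pi^{-i}}(s)\ge0\ \ \forall s\big\}.$$
A joint policy $\pi$ is a *linear approximated equilibrium* if $\pi^i\in\widetilde\Pi^i_{\pi^{-i}}$ for all $i$ [7, Definition 5]. These policies form the set $\widetilde\Pi_{\rm eq}$.

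Features that ignore the action make every joint policy a linear approximated equilibrium. A meaningful measure of overlap must therefore either exclude ties or charge for false equilibria. Section 3 does the former and Section 4 does the latter.

**Definition 2.** An equilibrium $\pi\in\Pi_{\rm eq}$ is *retained* by $\mathcal W=(\mathcal W^1,\dots,\mathcal W^N)$ if $\widetilde\Pi^i_{\pi^{-i}}=\{\pi^i\}$ for all $i$. We write $R(\mathcal W)$ for the fraction of $\Pi_{\rm eq}$ that is retained.

For a subspace $F\subseteq\mathbb R^n$, let $\mathcal W_F:=\{(s,a)\mapsto af(s):f\in F\}$. Every Q-function is the sum of $a\,(DQ)(s)/2$ and a function of $s$ alone, and the latter is orthogonal to $\mathcal W_F$. Hence
$$\mathcal W^i=\mathcal W_F\quad\Longrightarrow\quad\widetilde X^i_{\pi^{-i}}=P_FX^i_{\pi^{-i}}.\tag{1}$$
In particular, $n$ features retain all equilibria of a $\zeta$-separated game.

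### 2.3. Three known results.

**Fact 1** (Talagrand [15, Theorem 4.1.1], in its Euclidean form). If a random vector $V$ has independent coordinates in $[-1,1]$ and $C$ is a nonempty convex set, then
$$P[V\in C]\cdot\mathbb E\exp\big(\operatorname{dist}(V,C)^2/16\big)\le1.$$

**Fact 2** (Spielman and Srivastava [14, Theorem 2], with $L=\mathrm{Id}$ and $\epsilon=1/2$). If $g_1,\dots,g_M\in\mathbb R^k$ satisfy $\sum_jg_jg_j^\top=\mathrm{Id}$, then some $\lfloor k/4\rfloor$ of them have a Gram matrix whose eigenvalues are all at least $k/(4M)$.

**Fact 3** (Pajor [12]). A family $\mathcal O\subseteq\{\pm1\}^T$ shatters at least $|\mathcal O|$ subsets of $T$. Here $J$ is *shattered* if every element of $\{\pm1\}^J$ is the restriction of a member of $\mathcal O$.

## 3. Feature selection with unique best replies.

For $1\le d<n$ we write
$$k:=n-d,\qquad t:=\zeta^2n/k.$$

**Theorem 1.** There are absolute constants $c_0,c_1>0$ such that the following hold for all $n\ge2$.

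(a) Let $N\ge3$, $0<\zeta\le2^{-8}$ and $\gamma\in(0,1)$. There is a $\zeta$-separated weakly acyclic game with $N$ agents, $n$ states and discount factor $\gamma$ in which, for every $1\le d<n$ and all $d$-dimensional feature spaces,
$$R(\mathcal W)\le\exp\big(-c_0Nk\,e^{-c_1t}\big).$$
For $N=3$ this game is a Markov team.

(b) Let $0<\zeta\le1$ and $1\le d<n$. There is a distribution on $d$-dimensional feature spaces, depending only on $(n,d,\zeta)$, with the following property. If the agents draw their spaces from it independently, then in every $\zeta$-separated game with $N$ agents, $n$ states and $\Pi_{\rm eq}\ne\emptyset$,
$$\mathbb E\,R(\mathcal W)\ge\exp\big(-5Nk\,e^{-t/2}\big).$$

Let $R^*(d)$ be the infimum of $\max_{\mathcal W}R(\mathcal W)$ over all $\zeta$-separated weakly acyclic games with $N$ agents and $n$ states. The maximum is over $d$-dimensional feature spaces.

**Corollary 1.** Let $N\ge3$, $0<\zeta\le2^{-8}$ and $M:=\zeta^2n$.

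(a) If $1\le d\le n-M$, then $R^*(d)=\exp(-\Theta(N(n-d)))$.

(b) Let $d^*$ be the least $d$ with $R^*(d)\ge1/2$. If $M$ exceeds an absolute constant, then
$$\Big\lfloor\frac{M}{2\log(8NM)}\Big\rfloor\le n-d^*\le\frac{2c_1M}{\log(NM)}.$$

*Proof of Corollary 1.* In (a) we have $t\le1$, so the claim follows from Theorem 1.

For (b), if $1\le k\le M/(2\log(8NM))$, then $5Nke^{-t/2}\le5/8<\log2$. The case $k=0$ follows from (1). If $k\ge2c_1M/\log(NM)$, then $c_0Nke^{-c_1t}\ge2c_0c_1\sqrt{NM}/\log(NM)$, which exceeds $\log2$ for large $M$. ∎

Theorem 1(a) rests on the next inequality. We have not tried to optimize its constants.

**Proposition 1.** Let $0<\zeta\le2^{-8}$, $1\le k\le n$ and $t=\zeta^2n/k$. Let $X$ be uniform on $\{\pm\zeta,\pm1\}^n$, and put $w:=(|X_s|)_{s\in[n]}$. Let $B\in\mathbb R^{n\times n}$ have rank at most $n-k$, let $u,v\in\mathbb R^n$, and let $\lambda$ be any real function of $w$. Then
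$$P\big[X_s\,(BX+u+\lambda(w)v)_s>0\ \ \forall s\big]\le\bar p:=\exp\big(-2^{-61}k\,e^{-6148t}\big).$$

The next two subsections prove Theorem 1 and Proposition 1. We write $\bar w:=(1+\zeta)/2$.

### 3.1. Proof of Theorem 1.

**Part (a).** First let $N=3$. The next state is uniform on $\mathcal S$, whatever the current state and actions. All three agents receive
$$r(s,a^1,a^2,a^3)=\tfrac12\big(1+w(a^3)\,a^1a^2a^3\big),\qquad w(+1)=1,\quad w(-1)=\zeta.\tag{2}$$

Since transitions ignore the actions, gaps are differences of stage rewards. At a state where the joint policy prescribes $(a^1,a^2,a^3)$, the gaps of the three agents are
$$w(a^3)a^2a^3,\qquad w(a^3)a^1a^3,\qquad\bar w\,a^1a^2.$$
The game is therefore $\zeta$-separated, and
$$\Pi_{\rm eq}=\{\pi:\ \pi^1(s)\pi^2(s)\pi^3(s)=1\ \ \forall s\}.$$
A single best reply by any agent reaches $\Pi_{\rm eq}$.

Let $\pi$ be uniform on $\Pi_{\rm eq}$ and put $X:=X^1_{\pi^{-1}}$. The pair $(\pi^2,\pi^3)$ is uniform, so $X$ is uniform on $\{\pm\zeta,\pm1\}^n$. Moreover $\pi^1=\operatorname{sign}X$. The Bellman equation gives
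$$Q^1_{\pi^{-1}}(s,a)=\frac{aX_s}2+\lambda,\qquad\lambda=\frac12+\frac{\gamma}{(1-\gamma)n}\sum_{s'}\frac{1+|X_{s'}|}2.$$
Consequently, for any feature space $\mathcal W^1$,
$$\widetilde X^1_{\pi^{-1}}=BX+\lambda v,\qquad B:=\tfrac12DP_{\mathcal W^1}D^\top,\quad v:=DP_{\mathcal W^1}\mathbf 1.\tag{3}$$
Here $\operatorname{rank}B\le d$, and $\lambda$ depends only on the magnitudes $|X_s|$. If $\pi$ is retained, then $X_s\widetilde X^1_{\pi^{-1}}(s)>0$ for all $s$. Proposition 1 gives $R(\mathcal W)\le\bar p$.

For general $N$, form $\lfloor N/3\rfloor$ triples and pay each triple according to (2), applied to its own actions. Pay each remaining agent $(1+a^i)/2$. This game is $\zeta$-separated and weakly acyclic.

The Q-function of a member of a triple depends only on the policies in that triple. Under the uniform distribution on $\Pi_{\rm eq}$, different triples are independent. Hence $R(\mathcal W)\le\bar p^{\lfloor N/3\rfloor}\le\bar p^{N/5}$, which proves (a).

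**Part (b).** Let $\ell:=\lfloor n/k\rfloor$ and $b:=2e^{-\zeta^2\ell/2}$, and let $\sigma\in\{\pm1\}^n$ be uniform. We use $\sigma$ to define a $d$-dimensional subspace $F\subseteq\mathbb R^n$ such that, for every fixed $x$ with $\zeta\le|x_s|\le1$ for all $s$,
$$P\big[x_s(P_Fx)_s>0\ \ \forall s\big]\ge4^{-bk}\ge\exp\big(-5ke^{-t/2}\big).\tag{4}$$
The second inequality holds because $b\le2e^{1/2}e^{-t/2}$.

*Case $b\le1/2$.* Fix disjoint sets $S_1,\dots,S_k$ of $\ell$ states each. Let $F$ be the orthogonal complement of the $k$ vectors $\sigma\mathbf 1_{S_j}$. Such signed blocks are familiar from sketching (Charikar et al. [4]). The projection leaves states outside the blocks unchanged, and for $s\in S_j$,
$$(P_Fx)_s=x_s-\sigma_s\cdot\frac1\ell\sum_{s'\in S_j}\sigma_{s'}x_{s'}.$$
By Hoeffding's inequality, this average has absolute value less than $\zeta$ with probability at least $1-b\ge4^{-b}$. The blocks are independent, so (4) holds.

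*Case $b>1/2$.* Fix a set $S_0$ of $k+1$ states. Let $F$ be spanned by $\sigma\mathbf 1_{S_0}$ and the indicators of the other states. All signs are preserved if the restriction of $\operatorname{sign}x$ to $S_0$ equals that of $\sigma$ or that of $-\sigma$. This has probability $2^{-k}\ge4^{-bk}$, so (4) holds again.

Now let each agent use $\mathcal W_F$ for an independent copy of $F$. By (1) and (4), each fixed equilibrium is retained with probability at least $\exp(-5Nke^{-t/2})$. Averaging over $\Pi_{\rm eq}$ proves (b). ∎

### 3.2. Proof of Proposition 1.

In this subsection $i$ and $j$ index coordinates. We write $X_j=w_jy_j$ with $y_j=\pm1$, and we let $p$ be the probability in Proposition 1. Fix a $k$-dimensional subspace $K\subseteq\ker B$.

The proof has three main steps.

1. We find many coordinates whose changes can be imitated by changes of the remaining coordinates (Lemma 1).
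2. Once the chosen coordinates are fixed, success confines the remaining ones to a convex set. If this set has large probability, it is close to a certain random test point (Lemma 2).
3. The test point imitates a sparse disturbance of size $8\zeta$, which hides coordinates of size $\zeta$. It is therefore rarely close to the convex set (Lemma 3).

The first lemma combines Fact 2 with determinant maximization, a standard device in optimal design (Kiefer and Wolfowitz [9]).

**Lemma 1.** Let $k\ge4$. There are a set $I\subseteq[n]$ of size $m:=\lfloor k/4\rfloor$ and a matrix $Z\in\mathbb R^{n\times I}$ with columns in $K$ such that the rows of $Z$ indexed by $I$ form the identity matrix and
$$\|Z\|^2\le12n/k,\qquad|Z_{ji}|\le4\quad\forall j,i.$$

*Proof of Lemma 1.* For positive integers $\omega_1,\dots,\omega_n$ with sum $3n$, equip $K$ with the inner product $\langle f,f'\rangle_\omega:=\sum_j\omega_jf_jf'_j$. Choose $\omega$ to maximize the Gram determinant of a fixed basis of $K$. Let $g_j\in K$ represent the functional $f\mapsto f_j$ in this inner product. Then
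$$\sum_j\omega_j\,g_j\otimes g_j=\mathrm{Id}_K,\qquad\sum_j\omega_j\|g_j\|_\omega^2=k.$$

Since $\sum_j(\omega_j-1)=2n$, some $l$ with $\omega_l\ge2$ has $\|g_l\|_\omega^2\le k/(2n)\le1/2$. Moving one unit of weight from $l$ to $j$ multiplies the determinant by
$$(1+\|g_j\|_\omega^2)(1-\|g_l\|_\omega^2)+\langle g_j,g_l\rangle_\omega^2.$$
This factor is at most $1$, so $\|g_j\|_\omega^2\le k/n$ for every $j$.

Apply Fact 2 to the list of $3n$ vectors in which $g_j$ appears $\omega_j$ times. The selected vectors are linearly independent, so their indices are distinct and form a set $I$ of size $m$. Their Gram matrix $\Gamma$ has all eigenvalues at least $k/(12n)$.

Define $Za:=\sum_{i\in I}(\Gamma^{-1}a)_i\,g_i$. Then $(Za)_i=\langle Za,g_i\rangle_\omega=a_i$ for $i\in I$, and
$$\|Za\|^2\le\|Za\|_\omega^2=a^\top\Gamma^{-1}a\le\frac{12n}k\|a\|^2.$$
Finally, $|Z_{ji}|\le\|Ze_i\|_\omega\|g_j\|_\omega\le\sqrt{12}$. ∎

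We next show that a convex set of large probability is close to most sparse combinations of the columns of a matrix. A combination has about $mq$ terms, and it is essential that the error below is of order $mq^2$.

**Lemma 2.** Let $U\in\mathbb R^{n'\times m}$ satisfy $\|U\|^2\le\beta$ and $|U_{ji}|\le1/4$ for all $j,i$. Let $0<q\le1/2$. Let $\varepsilon\in\{-1,0,1\}^m$ have independent coordinates with $P[\varepsilon_i=1]=P[\varepsilon_i=-1]=q/2$, and let $\sigma\in\{\pm1\}^{n'}$ be uniform and independent of $\varepsilon$. Let $X'$ be uniform on $\{\pm\zeta,\pm1\}^{n'}$. Then every convex set $C$ with $P[X'\in C]>0$ satisfies
$$\mathbb E\operatorname{dist}\big(\bar wU\varepsilon+\sigma/4,\ C\big)^2\le32\log\frac1{P[X'\in C]}+600\,mq^2e^{2\beta}.$$

*Proof of Lemma 2.* **Truncation.** Let $\alpha$ be $U\varepsilon$ with each coordinate truncated to $[-\frac12,\frac12]$. Put
$$\Delta:=\mathbb E\|U\varepsilon-\alpha\|^2=\sum_j\mathbb Ef((U\varepsilon)_j),\qquad f(x):=(|x|-\tfrac12)_+^2.$$
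For $|z|\le1/4$,
$$\tfrac12\big(f(x+z)+f(x-z)\big)-f(x)\le z^2\,\mathbf 1\{|x|>1/4\}.$$

Add the terms of $(U\varepsilon)_j$ one at a time. Every partial sum has mean zero and variance at most $q\beta$. By Chebyshev's inequality, the $i$th term increases the expectation of $f$ by at most $qU_{ji}^2\cdot16q\beta$. Since $\sum_{j,i}U_{ji}^2\le m\beta$,
$$\Delta\le16\,mq^2\beta^2.\tag{5}$$

**Rounding.** Given $(\varepsilon,\sigma)$, draw independent signs $\hat y_j$ with means $\alpha_j+\sigma_j/(4\bar w)\in[-1,1]$. Independently, draw $\hat w$ uniformly from $\{\zeta,1\}^{n'}$, and set $\hat X_j:=\hat w_j\hat y_j$. Then $\mathbb E[\hat X\mid\varepsilon,\sigma]=\bar w\alpha+\sigma/4$.

Let $H$ be the relative entropy of the law of $\hat X$ with respect to that of $X'$. It equals the relative entropy of $\hat y$ with respect to uniform signs. The standard inequality $\mathbb E\varphi(\hat X)\le H+\log\mathbb Ee^{\varphi(X')}$ and Fact 1 give
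$$\mathbb E\operatorname{dist}(\hat X,C)^2\le16H+16\log\frac1{P[X'\in C]}.$$
The function $\operatorname{dist}(\cdot,C)^2$ is convex. Jensen's inequality and the triangle inequality therefore give
$$\mathbb E\operatorname{dist}(\bar wU\varepsilon+\sigma/4,C)^2\le2\Delta+32H+32\log\frac1{P[X'\in C]}.\tag{6}$$

**Entropy.** Given $\varepsilon$ alone, the $\hat y_j$ are independent with means $\alpha_j$. A sign with mean $a$ has relative entropy at most $a^2$ with respect to a uniform sign. By the chain rule and Jensen's inequality,
$$H\le\sum_j\mathbb E\big(\mathbb E[\alpha_j\mid\hat y_1,\dots,\hat y_{j-1}]\big)^2\le\mathbb E\big\|\mathbb E[\alpha\mid\hat y]\big\|^2\le2\Delta+2\beta\sum_i\mathbb E\big(\mathbb E[\varepsilon_i\mid\hat y]\big)^2.\tag{7}$$

Fix $i$ and the other coordinates $\varepsilon_{-i}$. For $\varepsilon_i=0,+1,-1$, let $\nu_0,\nu_+,\nu_-$ be the laws of $\hat y$, and let $\alpha^0,\alpha^+,\alpha^-$ be their means. Truncation is 1-Lipschitz, so $\|\alpha^\pm-\alpha^0\|^2\le\beta$. Hence
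$$\sum_y\frac{\nu_\pm(y)^2}{\nu_0(y)}=\prod_j\Big(1+\frac{(\alpha^\pm_j-\alpha^0_j)^2}{1-(\alpha^0_j)^2}\Big)\le e^{4\beta/3}.$$
By Bayes' rule, the second moment of $\mathbb E[\varepsilon_i\mid\hat y,\varepsilon_{-i}]$, given $\varepsilon_{-i}$, is
$$\sum_y\frac{(q/2)^2(\nu_+(y)-\nu_-(y))^2}{(1-q)\nu_0(y)+\frac q2(\nu_+(y)+\nu_-(y))}\le\frac{q^2}2\sum_y\frac{\nu_+(y)^2+\nu_-(y)^2}{\nu_0(y)}\le q^2e^{4\beta/3}.$$
By Jensen's inequality, the same bound holds for $\mathbb E(\mathbb E[\varepsilon_i\mid\hat y])^2$. Thus (7) gives $H\le2\Delta+2mq^2\beta e^{4\beta/3}$. Together with (5),
$$2\Delta+32H\le mq^2\big(1056\beta^2+64\beta e^{4\beta/3}\big)\le600\,mq^2e^{2\beta},$$
where we used $\beta^2\le e^{2\beta}/2$ and $\beta\le e^{2\beta/3}$. Substituting into (6) completes the proof. ∎

We now define the convex sets and the test point. Assume $k\ge4$ and take $I$ and $Z$ from Lemma 1. Let $Y$ consist of the rows of $Z$ outside $I$. Let $G$ be the submatrix of $B$ with rows in $I$ and columns in $I^c$. Since $BZ=0$,
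$$(BX)_I=G(X_{I^c}-YX_I).$$
For $x\in\{\pm\zeta,\pm1\}^I$, put
$$C(x):=\big\{\eta\in\mathbb R^{I^c}:\ \exists\lambda\in\mathbb R\text{ with }x_i\big(G(\eta-Yx)+u_I+\lambda v_I\big)_i>0\ \ \forall i\in I\big\}.$$
This set is the projection of a convex set, so it is convex. Also,
$$p\le p^*:=P[X_{I^c}\in C(X_I)].$$

Take $\varepsilon\in\{-1,0,1\}^I$ and $\sigma\in\{\pm1\}^{I^c}$ as in Lemma 2, independent of $X$, and set
$$\xi:=8\zeta Y\varepsilon+\sigma/4,\qquad\mu:=qm.$$

Since $G$ may be arbitrarily ill conditioned, the next lemma counts orthants instead of estimating the entries of $G\xi$. The link between shattering and the orthants met by a convex set goes back to Lawrence [10]. The distance to the empty set is taken to be infinite.

**Lemma 3.** If $\mu\ge72$, then $P\big[\operatorname{dist}(\xi,C(X_I))<\sqrt\mu/40\big]\le3e^{-\mu/576}$.

*Proof of Lemma 3.* Call this event $E$, and let
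$$T:=\{i\in I:\ \varepsilon_i\ne0,\ w_i=\zeta\}.$$
Let $\mathcal F$ be the information consisting of $T$, $X_{I\setminus T}$ and $\varepsilon_{I\setminus T}$. Given $\mathcal F$, the vectors $y_T$ and $\chi:=(\varepsilon_T,\sigma)$ are independent uniform sign vectors.

Let $Y_T$ consist of the columns of $Y$ in $T$, and define the linear map $\Lambda(a,a'):=G(8\zeta Y_Ta+a'/4)$. There is a vector $o$, determined by $\mathcal F$, such that for every $e\in\mathbb R^{I^c}$,
$$G(\xi+e-YX_I)+u_I=\Lambda\big(\chi+(-y_T/8,\,4e)\big)+o.\tag{8}$$
If $|T|\le\mu$ and $\|e\|<\sqrt\mu/40$, then
$$\|(-y_T/8,4e)\|^2\le\mu/64+\mu/100\le\mu/36.$$

Consider the convex set
$$\Omega:=\big\{(\Lambda(\chi+\delta)+o+\lambda v_I)_T:\ \|\delta\|\le\sqrt\mu/6,\ \lambda\in\mathbb R\big\}\subseteq\mathbb R^T,$$
which is determined by $\mathcal F$ and $\chi$. Let $\mathcal O\subseteq\{\pm1\}^T$ be the set of sign vectors of the open orthants that meet $\Omega$. By (8), if $E$ occurs and $|T|\le\mu$, then $y_T\in\mathcal O$.

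Let $J$ be a uniformly random subset of $T$, drawn with fresh randomness. Given $\mathcal F$ and $\chi$, the probability that $y_T\in\mathcal O$ is $|\mathcal O|/2^{|T|}$. By Fact 3, this is at most the probability that $\mathcal O$ shatters $J$. Hence
$$P[E]\le P[|T|>\mu]+P[|J|<\mu/8]+P\big[|J|\ge\mu/8,\ \mathcal O\text{ shatters }J\big].\tag{9}$$
The variables $|T|$ and $|J|$ are binomial with means $\mu/2$ and $\mu/4$. By Chernoff's bounds, the first two terms are at most $e^{-\mu/6}$ and $e^{-\mu/32}$.

For the third term, fix $\mathcal F$ and $J$ with $|J|\ge\mu/8$, so that $\chi$ is still uniform. Define
$$\mathcal L:=\{\chi':\ (\Lambda\chi'+o)_J\in\mathbb Rv_J\}.$$
Suppose that $\mathcal O$ shatters $J$. Then the projection of $\Omega$ to $\mathbb R^J$ meets every open orthant. It therefore lies in no closed half-space with the origin on its boundary, and by convexity it contains the origin in its interior. This has two consequences.

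- We have $\operatorname{dist}(\chi,\mathcal L)\le\sqrt\mu/6$.
- The map $(\chi',\lambda)\mapsto(\Lambda\chi'+\lambda v_I)_J$ is onto $\mathbb R^J$. Thus $\mathcal L$ is an affine subspace of codimension at least $|J|-1\ge\mu/9$.

The second consequence does not involve $\chi$. If it fails, $J$ is never shattered, so assume that it holds. Since $\chi$ has mean zero and identity covariance, $\mathbb E\operatorname{dist}(\chi,\mathcal L)^2\ge\mu/9$.

Let $\mathcal L'$ be the closed $\sqrt\mu/6$-neighborhood of $\mathcal L$, which is convex. The triangle inequality in $L^2$ gives
$$\mathbb E\operatorname{dist}(\chi,\mathcal L')^2\ge(\sqrt\mu/3-\sqrt\mu/6)^2=\mu/36.$$
By Fact 1 and Jensen's inequality, $P[\chi\in\mathcal L']\le e^{-\mu/576}$. This bounds the third term of (9). ∎

The last lemma covers the range in which $\mu$ is small. It is a change-of-measure bound on the tail of a signed sum, in the spirit of Montgomery-Smith [11].

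**Lemma 4.** For every $k\ge1$, we have $1-p\ge2^{-14}e^{-4t}$.

*Proof of Lemma 4.* Choose $i$ to maximize $(P_K)_{ii}$, which is then at least $k/n$. The vector $z:=P_Ke_i/(P_K)_{ii}$ lies in $K$ and satisfies $z_i=1$, $|z_j|\le1$ for all $j$, and $\|z\|^2\le n/k$. Since $Bz=0$,
$$|B_{ii}|\le\sum_{j\ne i}|B_{ij}||z_j|.$$

Put $S:=\sum_{j\ne i}B_{ij}X_j$ and $o:=u_i+\lambda(w)v_i$. If $w_i=\zeta$ and $|S+o|\ge\zeta|B_{ii}|$, then the $i$th inequality in Proposition 1 fails for at least one value of $y_i$. Given $w$, the variable $S$ is symmetric and $o$ is constant. Also, $S$ is independent of $(w_i,y_i)$. Therefore
$$1-p\ge\tfrac14P\big[S\ge\zeta|B_{ii}|\big].$$

Let $\nu$ be the product law obtained by giving $y_j$ the mean $2\zeta|z_j|\operatorname{sign}(B_{ij})$ for each $j\ne i$. Since $2\bar w\ge1$, we have $\mathbb E_\nu S\ge\zeta|B_{ii}|$.

Under $\nu$, each centered $X_j$ is bounded by $2$ and has variance at least $1/4$. Its fourth moment is thus at most $16$ times its squared variance. By independence, the same holds for $\bar S:=S-\mathbb E_\nu S$. If $\bar S\not\equiv0$, the Cauchy–Schwarz and Hölder inequalities give
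$$\nu[\bar S\ge0]\ge\frac{(\mathbb E_\nu|\bar S|)^2}{4\,\mathbb E_\nu\bar S^2}\ge\frac{(\mathbb E_\nu\bar S^2)^2}{4\,\mathbb E_\nu\bar S^4}\ge\frac1{64}.$$
The bound $\nu[\bar S\ge0]\ge1/64$ is trivial if $\bar S\equiv0$.

Finally, $\mathbb E(d\nu/dP)^2\le\prod_j(1+4\zeta^2z_j^2)\le e^{4t}$. By the Cauchy–Schwarz inequality, $P[S\ge\zeta|B_{ii}|]\ge64^{-2}e^{-4t}$. ∎

We can now finish the proof. Put $k':=ke^{-6144t}$. If $k'<2^{47}$, Lemma 4 gives
$$p\le\exp(-2^{-14}e^{-4t})\le\exp(-2^{-61}k'e^{-4t})=\bar p.$$

Suppose instead that $k'\ge2^{47}$. We may assume $p^*>0$. Set
$$\beta:=3072\,t,\qquad q:=2^{-22}e^{-2\beta},\qquad U:=(8\zeta/\bar w)\,Y.$$
By Lemma 1, $\|U\|^2\le\beta$ and $|U_{ji}|\le64\zeta\le1/4$. Moreover, $\xi=\bar wU\varepsilon+\sigma/4$ and $\mu\ge qk/8=2^{-25}k'\ge72$. We claim that
$$p^*\le12\exp(-2^{-18}\mu).\tag{10}$$

This is clear if $\log(2/p^*)>2^{-18}\mu$, so assume the opposite. Call $x$ *good* if $P[X_{I^c}\in C(x)]\ge p^*/2$. Then $X_I$ is good with probability at least $p^*/2$. For good $x$, Lemma 2 gives
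$$\mathbb E\operatorname{dist}(\xi,C(x))^2\le32\cdot2^{-18}\mu+600\cdot2^{-22}\mu\le\mu/3200.$$
By Markov's inequality, $\operatorname{dist}(\xi,C(x))<\sqrt\mu/40$ with probability at least $1/2$. Since $\xi$ is independent of $X_I$, Lemma 3 yields $p^*/4\le3e^{-\mu/576}$. This proves (10).

It follows that $p\le12\exp(-2^{-43}k')\le\exp(-2^{-44}k')\le\bar p$, which proves Proposition 1. ∎

## 4. Feature selection with ties.

Uniqueness in Definition 2 matters for the team (2). Divide the states among its three agents, and let each agent be exact on its own part and indifferent elsewhere. Then $\widetilde\Pi_{\rm eq}=\Pi_{\rm eq}$ with about $n/3$ features per agent, because at every state one teammate enforces the equilibrium condition.

Our second theorem shows that ties do not help in general. It compares the two equilibrium sets directly.

**Theorem 2.** Let $n\ge2$, $0<\zeta\le2^{-8}$ and $\gamma\in(0,1)$. There is a $\zeta$-separated weakly acyclic game with four agents, $n$ states and discount factor $\gamma$ such that the following hold for every $1\le d<n$, with $\bar p$ as in Proposition 1.

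(a) If $\dim\mathcal W^1=d$ and the other agents have arbitrary feature spaces of any dimension, then
$$|\Pi_{\rm eq}\cap\widetilde\Pi_{\rm eq}|^2\le\bar p\;|\Pi_{\rm eq}|\,|\widetilde\Pi_{\rm eq}|.$$

(b) Let $\dim\mathcal W^1=d$, and let agents 2, 3 and 4 be tabular. Start these three agents at their policies in a uniformly random equilibrium, and start agent 1 at an independent uniform policy. Then the best reply process with inertia, run with the sets $\widetilde\Pi^i_{\pi^{-i}}$, almost surely stops in $\widetilde\Pi_{\rm eq}$. It stops in $\Pi_{\rm eq}$ with probability at most $\bar p$.

(c) If agents 2, 3 and 4 are tabular, then some $d$-dimensional $\mathcal W^1$ gives
$$|\widetilde\Pi_{\rm eq}|=|\Pi_{\rm eq}|\qquad\text{and}\qquad|\Pi_{\rm eq}\cap\widetilde\Pi_{\rm eq}|\ge\exp(-5ke^{-t/2})\,|\Pi_{\rm eq}|.$$

The process in (b) is the one that the algorithms of [2] and [7] imitate (Young [17]). At each step, an agent whose policy lies in its reply set keeps it. Any other agent keeps its policy with a fixed probability in $(0,1)$, and otherwise draws uniformly from its reply set.

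By (a), the intersection is at most a $\sqrt{\bar p}$ fraction of the larger of the two sets. For $d\le0.99n$, this fraction is $e^{-\Omega(n)}$. Part (c) shows that the bound in (a) has the right form for this game. The proof is in Appendix A.

## 5. Conclusions.

For two-action games with $N\ge3$ and $\zeta\le2^{-8}$, we have determined the worst-case fraction of equilibria that unconstrained least-squares fits can retain, up to the absolute constants in Theorem 1. For fixed $N$ and $\zeta$, retaining half of the equilibria takes $n-\Theta(n/\log n)$ features in the worst case. Knowing the game does not improve this rate over a random choice of features.

In the hard games, neither rewards nor transitions depend on the state. All of the difficulty comes from the other agents' policies, so low-rank assumptions on the model do not remove it. The proof of Theorem 1(a) uses only that the fit is a fixed linear map of rank at most $d$. It therefore also covers weighted least squares and ridge regression with fixed weights.

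The results have three limitations.

- The constants in the negative results are far from sharp, so these results are asymptotic in nature.
- Theorem 1(b) does not limit the number of false equilibria in a general game.
- We study the equilibrium notion of [7], not the iterates of linear Q-learning. Fits with an active constraint on the coefficients, or with weights that depend on the current policy, are not covered.

Extending the rate to such fits, and to larger action sets, remains open.

## Appendix A. Proof of Theorem 2.

Let the transitions be uniform. Agent 1 receives the reward (2), and agents 2, 3 and 4 each receive $\frac12(1+a^2a^3a^4)$. This game is $\zeta$-separated, and
$$\Pi_{\rm eq}=\{\pi:\ \pi^1(s)=\pi^4(s)=\pi^2(s)\pi^3(s)\ \ \forall s\}.$$
Best replies by agents 4 and 1 reach this set from any joint policy, so the game is weakly acyclic.

For $\pi$ uniform on $\Pi_{\rm eq}$, the vector $X:=X^1_{\pi^{-1}}$ is again uniform on $\{\pm\zeta,\pm1\}^n$. Formula (3) still gives $h(X):=\widetilde X^1_{\pi^{-1}}$. Let $\tau(\pi)$ be the number of zero coordinates of $h(X)$, so that $|\widetilde\Pi^1_{\pi^{-1}}|=2^{\tau(\pi)}$. We first show that
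$$\frac1{|\Pi_{\rm eq}|}\sum_{\pi\in\Pi_{\rm eq}}2^{-\tau(\pi)}\,\mathbf 1\big\{\pi^1\in\widetilde\Pi^1_{\pi^{-1}}\big\}\le\bar p.\tag{11}$$

Choose $\eta>0$ smaller than every nonzero value of $|h(X)_s|$, over all $X$ and $s$. Let $\psi\in\{\pm1\}^n$ be uniform. For fixed $\pi$, the summand in (11) is the probability over $\psi$ that $X_s(h(X)+\eta\psi)_s>0$ for all $s$. Apply Proposition 1 with $u=\eta\psi$ for each value of $\psi$, and average. This gives (11).

**Part (a).** Let $\mathcal B:=\Pi_{\rm eq}\cap\widetilde\Pi_{\rm eq}$. The Q-functions of agents 2, 3 and 4 do not depend on $\pi^1$, and hence neither do their fits. So for each $\pi\in\mathcal B$, all $2^{\tau(\pi)}$ joint policies in $\widetilde\Pi^1_{\pi^{-1}}\times\{\pi^{-1}\}$ belong to $\widetilde\Pi_{\rm eq}$. These sets are disjoint, because an equilibrium $\pi$ is determined by $\pi^{-1}$. By the Cauchy–Schwarz inequality and (11),
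$$|\mathcal B|^2\le\Big(\sum_{\pi\in\mathcal B}2^{\tau(\pi)}\Big)\Big(\sum_{\pi\in\mathcal B}2^{-\tau(\pi)}\Big)\le|\widetilde\Pi_{\rm eq}|\cdot\bar p\,|\Pi_{\rm eq}|.$$

**Part (b).** Agents 2, 3 and 4 never move. Agent 1 either starts in $\widetilde\Pi^1_{\pi^{-1}}$, or almost surely draws from this set once and then stays. In both cases its final policy is uniform on $\widetilde\Pi^1_{\pi^{-1}}$, and the final joint policy lies in $\widetilde\Pi_{\rm eq}$. The probability that it lies in $\Pi_{\rm eq}$ is exactly the left side of (11).

**Part (c).** Averaging (4) over $X$ gives a $d$-dimensional subspace $F$ such that $P_F$ strictly preserves all signs for at least an $\exp(-5ke^{-t/2})$ fraction of the vectors in $\{\pm\zeta,\pm1\}^n$. This remains true for all subspaces close to $F$.

For fixed $X$ and $s$, the function $F\mapsto(P_FX)_s$ is real analytic on the connected Grassmannian of $d$-dimensional subspaces. It is nonzero when $X\in F$, so its zero set is nowhere dense. We may therefore perturb $F$ so that none of these finitely many functions vanishes.

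Take $\mathcal W^1=\mathcal W_F$. By (1), agent 1 has exactly one approximated best reply to each $\pi^{-1}$. Hence $|\widetilde\Pi_{\rm eq}|=|\Pi_{\rm eq}|$, and every equilibrium whose signs are preserved belongs to both sets. ∎
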